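\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Limit laws on the free Poisson chaos\\ and Connes embeddability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for each fixed choice of orders, all joint limit laws of vectors of self-adjoint multiple integrals with respect to a free Poisson process, assuming only that the variances stay bounded. They are the laws found in the homogeneous chaoses of graded operator-valued semicircular systems satisfying three explicit conditions. One of these is a Connes embeddability condition, which can be dropped in orders one and two but not in order three. As an application, we consider integrals of a common order that converge component-wise to centered free Poisson laws. The free cumulants of every joint limit are then traces of products of projections. These projections commute in order one, are matrices in even orders, and range over all Connes-embeddable algebras in odd orders at least three. In the last case, it follows from $\mathrm{MIP}^*=\mathrm{RE}$ that no algorithm approximately solves linear programs over the limiting covariance matrices.
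\end{abstract}

\section{Introduction and background}

Let $\hat N$ be a compensated free Poisson process on $\R_+$, and write $I_n(f)$ for the multiple integral of $f\in L^2(\R_+^n)$ with respect to $\hat N$. These integrals form the $n$-th free Poisson chaos. Fix positive integers $n_1,\dots,n_d$. A \emph{chaotic sequence of orders $(n_1,\dots,n_d)$} is a sequence of vectors
\[
F_k=\big(I_{n_1}(f_k^{(1)}),\dots,I_{n_d}(f_k^{(d)})\big),\qquad \sup_{i,k}\|f_k^{(i)}\|_2<\infty,
\]
with mirror-symmetric kernels. A \emph{limit law} of these orders is a limit in law of such a sequence (see Definition \ref{deflaw}).

The study of these sequences grew out of the fourth moment theorem of Nualart and Peccati \cite{NuP} and its multivariate form \cite{PT}. Both have analogues on the Wigner chaos \cite{KNPS,NPS}. On the free Poisson chaos, the one-dimensional theorem is due to Bourguin and Peccati \cite{BP}, and the multivariate one reads as follows.

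\begin{theorem}[Bourguin \cite{B2}]\label{old}
Let $F_k$ be a chaotic sequence whose kernels are tamed in the sense of \cite{BP} and whose covariance matrices converge to a positive definite matrix. If each component converges to a semicircular law, then $F_k$ converges to a semicircular family.
\end{theorem}

Criteria for free Poisson targets were given by Bourguin \cite{B1} in dimension one. Gao and Fang \cite{GF} treated certain multivariate free Poisson targets, such as free families, under conditions on mixed moments. All these results start from a prescribed target. They leave two questions open: which laws can be targets at all, and what does component-wise convergence say about the joint law when the marginals are not semicircular?

Nourdin and Poly \cite{NPo} answered the first question for scalar sequences in the second Wigner chaos. In classical probability, Herry, Malicet and Poly \cite{HMP} proved that the laws of Gaussian polynomials of bounded degree form a closed set, and they asked for the closure of the classical Poisson chaos. Assaad \cite{A} described limits of homogeneous Wiener chaoses by means of weighted Gaussian coordinates.

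We answer the first question on the free Poisson chaos, in every order and dimension. The answer involves a \emph{graded semicircular system} (see Definition \ref{defsystem}). This consists of a semifinite von Neumann algebra $(B,\tau)$ and uncorrelated spaces $K_1,K_2,\dots$ of $B$-valued semicircular elements, those in $K_j$ having degree $j$. We write $\E$ for the conditional expectation onto $B$ and consider three conditions.
\begin{enumerate}
\item[(S1)] $B=\C p\oplus B'$ for a projection $p$ with $\tau(p)=1$. For $a\in K_j$, one has $pa=ap$ if $j$ is even, and $pa=a(1-p)$ if $j$ is odd.
\item[(S2)] There are a projection $q\in B'$, with $qBq$ commutative, and a map $\beta\colon pK_1\to qB$ such that $\E(a^*a')=\beta(a)^*\beta(a')$ for all $a,a'\in pK_1$.
\item[(S3)] For every $m$, the algebra generated by $B$ and $m$ copies of $(K_j)_{j\ge1}$, free with amalgamation over $B$, is Connes-embeddable.
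\end{enumerate}
Let $\cW_n$ be the $L^2$-closed span of the elements $pW(a_1,\dots,a_r)p$, where $W(a_1,\dots,a_r)$ runs over the Wick products of total degree $n$.

\begin{theorem}\label{main}
Let $d,n_1,\dots,n_d\ge1$. Every chaotic sequence of orders $(n_1,\dots,n_d)$ has a subsequence that converges in law. Moreover, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal L$ is a limit law of orders $(n_1,\dots,n_d)$.
\item[(ii)] $\mathcal L$ is the law of a self-adjoint vector in $\cW_{2n_1}\times\dots\times\cW_{2n_d}$, for some graded semicircular system satisfying {\rm(S1)}, {\rm(S2)} and {\rm(S3)}.
\end{enumerate}
\end{theorem}

\begin{remark}
In order one, the patterns of degrees $(2)$ and $(1,1)$ give the semicircular part and the jump part of the free L\'evy--Khintchine formula. In order two there are eight patterns. For instance, $(1,2,1)$ produces compound free Poisson laws with semicircular jumps. In order three, the pattern $(3,3)$ is not constrained by {\rm(S2)}. It comes from kernels $\sum_{a,b\le N}X_{ab}\,e_a\otimes 1_{[0,1/N]}\otimes e_b$, where the $e_a$ are normalized indicators of long disjoint intervals. Such an integral behaves like a compound free Poisson variable whose jump is the matrix $X$. This is how matrix approximation enters the problem.
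\end{remark}

Our second result is the counterpart of Theorem \ref{old} for free Poisson marginals. The limits are free Poisson families with noncommuting jumps, of the kind studied by Yang \cite{Y}.

\begin{theorem}\label{poisson}
Let $F_k$ be a chaotic sequence of orders $(n,\dots,n)$ whose $i$-th component converges to the centered free Poisson law of rate $t_i\ge0$. Then every subsequential limit $F$ is bounded and centered, and its free cumulants are
\begin{equation}\label{cum}
\kappa_r\big(F^{(i_1)},\dots,F^{(i_r)}\big)=\tau(p_{i_1}\cdots p_{i_r}),\qquad r\ge2,
\end{equation}
for some projections $p_i$ of trace $t_i$ in a von Neumann algebra $M$ with a finite trace $\tau$. The laws that arise in this way are exactly those for which $(M,\tau)$ can be chosen to be
\begin{enumerate}
\item[(i)] commutative, if $n=1$;
\item[(ii)] a full matrix algebra with its unnormalized trace, if $n$ is even;
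\item[(iii)] Connes-embeddable, if $n\ge3$ is odd.
\end{enumerate}
\end{theorem}

Let $\mathcal Q_d$ be the set of covariance matrices of the laws in case (iii), with arbitrary rates. Any positive semidefinite real matrix is the covariance of a semicircular family. By contrast, $\mathcal Q_d$ encodes synchronous quantum correlations, so the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP} applies to it.

\begin{theorem}\label{threshold}
\begin{enumerate}
\item[(i)] If all $n_i\le2$, Theorem \ref{main} remains true without {\rm(S3)}.
\item[(ii)] If all $n_i$ equal an odd integer $n\ge3$ and $d$ is large enough, it is false without {\rm(S3)}.
\item[(iii)] No algorithm can take as input an integer $d$, a rational linear form $\Lambda$ and finitely many rational affine equations on $d\times d$ matrices, and return the supremum of $\Lambda$ over the solutions in $\mathcal Q_d$ with error less than $1/4$. This holds even under the promise that the supremum lies in $[0,1]$.
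\end{enumerate}
\end{theorem}

Section \ref{prelim} fixes definitions and rewrites free Poisson integrals as sums over paths in a graph. Section \ref{proofmain} proves Theorem \ref{main}, and Section \ref{proofothers} proves Theorems \ref{poisson} and \ref{threshold}. The three technical propositions used along the way are proved in Section \ref{aux}.

\section{Relevant elements of free probability}\label{prelim}

We refer to \cite{NS,BP} for background. All traces are normal and faithful, and $\omega$ is a nonprincipal ultrafilter on $\mathbb N$.

\subsection{Free Poisson integrals, laws and embeddability}

Let $(\mathcal A,\varphi)$ be the tracial $W^*$-probability space generated by $\hat N$. Put $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and call $f$ mirror-symmetric if $f=f^*$. The map $I_n$ is an isometry into the centered elements of $L^2(\mathcal A,\varphi)$, and $I_n(f)^*=I_n(f^*)$. For step functions,
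\begin{equation}\label{product}
I_n(f)I_m(g)=\sum_{r=0}^{n\wedge m}I_{n+m-2r}(f\stackrel{r}{\frown}g)+\sum_{r=1}^{n\wedge m}I_{n+m-2r+1}(f\star_r^{r-1}g).
\end{equation}
The arc contraction $\stackrel{r}{\frown}$ integrates the last $r$ variables of $f$ against the first $r$ variables of $g$, in nested order. The star contraction $\star_r^{r-1}$ integrates $r-1$ such pairs and identifies the next pair. Since general $L^2$ kernels give unbounded operators, we define laws by functional calculus.

\begin{definition}\label{deflaw}
The law of a self-adjoint vector $F=(F^{(1)},\dots,F^{(d)})$ in $L^2$ is the family of numbers $\varphi\big(h_1(F^{(i_1)})\cdots h_r(F^{(i_r)})\big)$, with $h_1,\dots,h_r\in C_0(\R)$. Convergence in law means convergence of all these numbers.
\end{definition}

For sequences bounded in operator norm, this is convergence of mixed moments. It suffices to test the functions $h(t)=(t\pm\mathrm i)^{-1}$. By the resolvent identity, convergence in law is therefore induced by a metric satisfying
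\begin{equation}\label{metric}
\operatorname{dist}(F,G)\le\max_i\|F^{(i)}-G^{(i)}\|_1 .
\end{equation}

An algebra with a finite trace is \emph{Connes-embeddable} if, once the trace is normalized, each of its countably generated subalgebras has a trace-preserving embedding into an ultraproduct of matrix algebras. This property passes to subalgebras, corners and ultraproducts, and also to free products \cite{V}. A semifinite algebra is Connes-embeddable if its corners of finite trace are. It is enough to check this along a net of projections increasing to $1$.

\subsection{Graded semicircular systems}

\begin{definition}\label{defsystem}
Let $(\cN,\tau)$ be a semifinite von Neumann algebra, $B$ a subalgebra on which $\tau$ is semifinite, and $\E\colon\cN\to B$ the trace-preserving conditional expectation. A graded semicircular system is a sequence of self-adjoint $B$-bimodules $K_j\subset\cN$, $j\ge1$, with the following properties.
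\begin{enumerate}
\item Each $a\in K_j$ satisfies $\E(a)=0$ and $a=eae$ for some projection $e\in B$ of finite trace.
\item $\E(K_iK_j)=0$ for $i\ne j$.
\item For $r\ge2$ and $a_1,\dots,a_r\in\bigcup_jK_j$,
\begin{equation}\label{wickmom}
\E(a_1\cdots a_r)=\sum_{i=2}^r\E\big(a_1\E(a_2\cdots a_{i-1})a_i\big)\,\E(a_{i+1}\cdots a_r).
\end{equation}
\end{enumerate}
Wick products are defined by $W(\emptyset)=1$, $W(a)=a$ and
\begin{equation}\label{wickrec}
W(a_1,\dots,a_r)=a_1W(a_2,\dots,a_r)-\E(a_1a_2)W(a_3,\dots,a_r).
\end{equation}
If $a_i\in K_{j_i}$, the total degree of this product is $j_1+\dots+j_r$.
\end{definition}

We use the following standard facts \cite{Sh2,Sp}. The Wick product is a bimodule map on tensor products over $B$, and $W(a_1,\dots,a_r)^*=W(a_r^*,\dots,a_1^*)$. Uncorrelated self-adjoint sub-bimodules are free over $B$. A self-adjoint $a\in K_j$ satisfies $\|a\|\le2\|\E(a^2)\|^{1/2}$. Finally, suppose that $B$ is finite-dimensional, that $b\mapsto(\eta_{\nu\nu'}(b))_{\nu,\nu'}$ is completely positive, and that $\tau(\eta_{\nu\nu'}(b)b')=\tau(b\,\eta_{\nu'\nu}(b'))$. Then some tracial extension of $B$ contains self-adjoint semicircular elements with $\E(a_\nu ba_{\nu'})=\eta_{\nu\nu'}(b)$.

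\subsection{Graphs and paths}\label{graphs}

We use the graph algebras of Guionnet, Jones and Shlyakhtenko \cite{GJS}. A \emph{graph} has a finite vertex set $V\ni0$ and masses $\mu_x>0$, with $\mu_0=1$. It has finitely many oriented edges, which come in pairs $\alpha\ne\bar\alpha$ of opposite orientation. Loops and multiple edges are allowed.

Let $\mathcal F$ be the Hilbert space having the paths as an orthogonal basis, where a path through $x_0,\dots,x_n$ has squared norm $\mu_{x_0}\cdots\mu_{x_n}$. Vertices count as paths of length zero. Let $c(\gamma)$ be concatenation on the left by $\gamma$, with value zero when the endpoints do not match. Put $\partial(\gamma)=c(\bar\gamma)^*$ and $1_x=c(x)$. For paths of the same length,
\begin{equation}\label{cstar}
c(\gamma)^*c(\gamma')=\delta_{\gamma\gamma'}\,\mu_{x_0}\cdots\mu_{x_{n-1}}1_{x_n}.
\end{equation}
The operators $1_x$ and $s_\alpha=c(\alpha)+\partial(\alpha)$ generate a von Neumann algebra on which the vector $\sum_xx$ defines a trace $\tau$, with $L^2$-space $\mathcal F$. The $s_\alpha$ are semicircular over $\C^V$, and for $\alpha\colon x\to y$,
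\begin{equation}\label{edgecov}
s_\alpha=1_xs_\alpha1_y,\qquad s_\alpha^*=s_{\bar\alpha},\qquad \E(s_\alpha^*s_{\alpha'})=\delta_{\alpha\alpha'}\mu_x1_y .
\end{equation}
They are limits of independent rectangular Gaussian blocks \cite{Sh1}, so the algebra is Connes-embeddable.

For a path $\gamma$ of length $n$, let $W(\gamma)$ be the Wick product of its edges, with $W(x)=1_x$. This is the operator corresponding to the vector $\gamma\in\mathcal F$. By \eqref{wickrec} and induction,
\[
W(\gamma)=\sum_{j=0}^nA_j(\gamma),\qquad A_j(\gamma)=c(\gamma')\partial(\gamma''),
\]
where $\gamma=\gamma'\gamma''$ and $\gamma'$ has length $j$. In particular $A_0=\partial$ and $A_n=c$.

We also need matrix coefficients, so we tensor the whole construction with $(\mathrm B(\ell^2),\Tr)$. A \emph{kernel of length $n$} is a finitely supported matrix whose entries are linear combinations of paths of length $n$. Kernels are multiplied by matrix multiplication and concatenation, and $f^*$ is the conjugate transpose with paths reversed. The maps $c,\partial,A_j,W$ are extended entrywise. Kernels of length zero are identified with elements of $\C^V\otimes\mathrm B(\ell^2)$.

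For $f,g$ of lengths $n,m$, the following identities are checked on paths:
\begin{gather}
A_j(fg)=A_j(f)\partial(g)\ \ (j\le n),\qquad A_j(fg)=c(f)A_{j-n}(g)\ \ (j\ge n),\label{split}\\
A_j(f)^*=A_{n-j}(f^*),\qquad A_j(f)c(g)=c\big(A_j(f)g\big)\ \ (n-j\le m),\label{absorb}\\
W(f)W(g)=\sum_{j=0}^nW\big(A_j(f)g\big).\label{pathproduct}
\end{gather}
Here $A_j(f)g$ has length $m+2j-n$, and it vanishes if $n-j>m$. For $n=m$ we get $\partial(f)c(g)=\E(W(f)W(g))$. Put $\|f\|_*=\max_j\|A_j(f)\|$. The $A_j(f)$ are the Fourier coefficients of $W(f)$ for the grading by length, so
\begin{equation}\label{norms}
\|f\|_*\le\|W(f)\|\le(n+1)\|f\|_* .
\end{equation}
We write $\Pi_n$ for the $L^2$-orthogonal projection onto length $n$.

A \emph{star} is a graph with one edge $\alpha_x\colon0\to x$ for each \emph{leaf} $x\neq0$, together with the reversed edges, and no others. Choose disjoint intervals $J_x$ of lengths $\mu_x$, and identify the path $\alpha_{x_1}\bar\alpha_{x_1}\cdots\alpha_{x_n}\bar\alpha_{x_n}$ with $1_{J_{x_1}}\otimes\dots\otimes1_{J_{x_n}}$. Then \eqref{pathproduct} becomes \eqref{product}: even $j$ give the arc contractions and odd $j$ give the star contractions. Hence $I_n(f)\mapsto W(f)$ is a trace-preserving $*$-isomorphism. In other words, \emph{free Poisson integrals of step functions of order $n$ are the elements $W(f)$, with $f$ a combination of closed paths of length $2n$ at the center of a star.}

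\subsection{Ultraproducts}\label{ultra}

Take a sequence of graphs, with amplified algebras $\cN_k\supset B_k=\C^{V_k}\otimes\mathrm B(\ell^2)$. Consider the sequences $e=(e_k)$ of finitely supported projections $e_k\in B_k$ with $\sup_k\tau(e_k)<\infty$. The finite von Neumann algebras $\prod_\omega e_k\cN_ke_k$ form a directed system, in which each is a corner of the later ones. Let $(\cU,\tau)$ be its semifinite inductive limit, which is Connes-embeddable. Define $B\subset\cU$ in the same way from the $B_k$.

By Proposition \ref{projection}, $\Pi_n$ acts on each of these corners. Let $\cT_n$ be the union of its ranges. Thus $\cT_n$ consists of the classes of the bounded sequences $W(f_k)$, where $f_k=e_kf_ke_k$ has length $n$ and $e$ is as above. The spaces $\cT_n$ are mutually orthogonal, $\Pi_0=\E$, and their algebraic sum $\cT$ is a $*$-algebra.

For $x\in\cT_n$ and $y\in\cT_m$, represented by $(f_k)$ and $(g_k)$, put
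\[
A_j(x)y=\Pi_{m+2j-n}(xy),
\]
with $\Pi_l=0$ for $l<0$. This element is represented by $(A_j(f_k)g_k)$, so the identities of Section \ref{graphs} pass to $\cT$. It is $L^2$-continuous in each of $x$ and $y$ separately. We again write $\partial=A_0$ and $c=A_n$.

\begin{definition}
An element $x\in\cT_n$, $n\ge1$, is primitive if $A_j(x)=0$ on $\cT$ for all $0<j<n$.
\end{definition}

\section{Proof of Theorem \ref{main}}\label{proofmain}

\subsection{Compactness, and (i) implies (ii)}\label{necessity}

Let $F_k$ be a chaotic sequence. By \eqref{metric}, we may assume that its kernels are step functions. Then $F_k$ lives on a star, in the corner given by $p=1_0\otimes e_{11}$. Form the ultraproduct of Section \ref{ultra}. By Proposition \ref{structure}, the primitive elements generate a graded semicircular system $(K_j)$ over $B$. We first show that a corner of this system satisfies the three conditions.

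\medskip\noindent\emph{Condition {\rm(S1)}.} Let $z\in B$ be the central projection corresponding to the vertex $0$. Since a star is bipartite, $za=az$ for $a$ of even degree, and $za=a(1-z)$ for $a$ of odd degree. As $\mu_0=1$, projections of bounded trace over the vertex $0$ have bounded rank. Hence $Bz$ is a type I factor in which $p$ is minimal.

For $a\in K_j$ we can therefore write $az=\sum_iav_iv_i^*$, with finitely many $v_i\in Bz$ such that $v_i^*v_i=p$. Move each $v_i^*$ to the next factor of a Wick product. This shows that compressing $B$ and the $K_j$ by $p+1-z$ does not change the spaces $\cW_n$. The compressed system satisfies (S1), and $p\cT_np\subset\cW_n$ by Proposition \ref{structure}(c).

\medskip\noindent\emph{Condition {\rm(S2)}.} A kernel $f=pf$ of length one has the form $\sum_{x,i}\lambda_{xi}\,\alpha_x\otimes e_{1i}$. Put $\beta(f)=\sum_{x,i}\lambda_{xi}\,1_x\otimes e_{1i}$. By \eqref{cstar}, $c(f)^*c(g)=\beta(f)^*\beta(g)$. The left support of $\beta(f)$ has the same trace as its right support, and it lies under the abelian projection $q_k=\sum_{x\ne0}1_x\otimes e_{11}$. So $\beta$ passes to the ultraproduct and extends by right $B$-linearity. Take for $q$ the supremum of the classes of subprojections of $q_k$ of bounded trace. Then $qBq$ is commutative, and (S2) holds.

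\medskip\noindent\emph{Condition {\rm(S3)}.} Repeat every edge of every star $m$ times. The new ultraproduct has the same algebra $B$, and it contains $m$ mutually uncorrelated copies of each $K_j$. Copies of primitive elements remain primitive, by Proposition \ref{structure}(a). By part (b) of that proposition, the copies are jointly semicircular, and hence free over $B$. They lie in a Connes-embeddable algebra, which gives (S3).

\medskip It remains to construct the limit vector. For $R>0$, put
\[
Y^{(i)}_{k,R}=\Pi_{2n_i}\big(F^{(i)}_k1_{[-R,R]}(F^{(i)}_k)\big).
\]
By Proposition \ref{projection}, there is a constant $C$, depending only on the orders, such that
\[
\|Y^{(i)}_{k,R}\|\le CR,\qquad \|Y^{(i)}_{k,R}\|_2\le\|F^{(i)}_k\|_2,\qquad \|F^{(i)}_k-Y^{(i)}_{k,R}\|_1\le C\|F^{(i)}_k\|_2^2/R.
\]
The classes $Y^{(i)}_R\in p\cT_{2n_i}p$ are thus bounded in $L^2$ and Cauchy in $L^1$ as $R\to\infty$. Their $L^1$-limit $F^{(i)}$ is also their weak $L^2$-limit. It therefore lies in the $L^2$-closure of $p\cT_{2n_i}p$, and so in $\cW_{2n_i}$.

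The law of $Y_R$ is the limit along $\omega$ of the laws of $Y_{k,R}$. By \eqref{metric}, the law of $F$ is then the limit along $\omega$ of the laws of $F_k$. This proves the compactness statement, and that (i) implies (ii).

\subsection{(ii) implies (i)}

Call a vector \emph{attainable} if it is the limit in law of a chaotic sequence of the given orders, with convergence of the $L^2$-norms of the components. By a diagonal argument, attainability is preserved under limits in law along which these norms converge. Let $F$ be as in (ii). We show in four steps that it is attainable.

\medskip\noindent\emph{Step 1: reduction to a finite trace.} By $L^2$-approximation, we may assume that each $F^{(i)}$ is the real part of a finite linear combination of compressed Wick products. We may take their factors from a finite family of self-adjoint elements $a_\nu\in K_{j(\nu)}$. Compress the system by a projection $e\in B$ of finite trace that dominates $p$ and the supports of the $a_\nu$.

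Conditions (S1) and (S3) are preserved. For (S2), first multiply $q$ by the central support of $e$. This does not affect $\beta$ on $pK_1e$. An abelian projection is subequivalent to any projection with larger central support, so after multiplying $\beta$ on the left by a partial isometry we have $q\le e$. We may thus assume that $\tau(1)<\infty$.

\medskip\noindent\emph{Step 2: reduction to a finite-dimensional $B$.} Put $\eta_{\nu\nu'}(b)=\E(a_\nu ba_{\nu'})$. Call \emph{expression} any formula built from $1$ and $p$ by taking products and applying the maps $\eta_{\nu\nu'}$. By \eqref{wickmom} and \eqref{wickrec}, each mixed moment of $F$ is a linear combination of traces of expressions, with coefficients that do not depend on the system. In degree one, put $\beta_\nu=\beta(pa_\nu)$. Conditions (S1) and (S2) give
\begin{equation}\label{degreeone}
\eta_{\nu\nu'}(b)=\tau(pb)\,\beta_\nu^*\beta_{\nu'}+\tau(\beta_\nu b\beta_{\nu'}^*)\,p .
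\end{equation}

Let $w$ be the central support of $p+q$. The algebra $Bw$ is finite and of type I. So it has finite-dimensional unital subalgebras $D$, containing $p$ and $q$, whose conditional expectations $E_D$ tend to the identity of $Bw$ pointwise in $L^2$. Fix such a $D$ and an integer $m$, and let $a_\nu^{(1)},\dots,a_\nu^{(m)}$ be the copies in (S3). For $b\in B$, orthogonality of the centered summands gives
\begin{equation}\label{lln}
\Big\|\frac1m\sum_{l=1}^ma_\nu^{(l)}ba_{\nu'}^{(l)}-\eta_{\nu\nu'}(b)\Big\|_2=O(m^{-1/2}).
\end{equation}

By (S3), the algebra generated by $D$, the $a_\nu^{(l)}$, the $\beta_\nu$ and the values of all expressions embeds into some $\prod_\omega M_{N_k}(\C)$. Lift $D$ to isomorphic subalgebras $D_k$, and let $w_k,p_k,q_k$ be the lifts of $w,p,q$. Put
\[
\tau_k=\Tr/\Tr(p_k),\qquad \tilde B_k=D_k\oplus(1-w_k)M_{N_k}(\C)(1-w_k),
\]
and let $E_k$ be the conditional expectation onto $\tilde B_k$. Lift $a_\nu^{(l)}$ to self-adjoint matrices $a_{\nu,k}^{(l)}$ of norm at most $\|a_\nu\|$. By keeping only their diagonal or their off-diagonal blocks relative to $p_k$, we arrange that they satisfy the relations in (S1).

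Define maps $\eta^k_{\nu\nu'}$ on $\tilde B_k$ as follows. They vanish if $j(\nu)\ne j(\nu')$. In degree one they are given by \eqref{degreeone}, with $\tau_k$, $p_k$ and the lifts of $E_D\beta_\nu\in qD$. In any common degree at least two, put
\[
\eta^k_{\nu\nu'}(b)=\frac1m\sum_{l=1}^mE_k\big(a_{\nu,k}^{(l)}\,b\,a_{\nu',k}^{(l)}\big).
\]
These maps form a completely positive, $\tau_k$-symmetric covariance. They therefore define a graded semicircular system over $\tilde B_k$, and this system satisfies (S1) and (S2). For $\omega$-almost all $k$, the maps are bounded for the operator norm and for the $L^2$-norm by constants independent of $D$ and $m$.

Let $\eta^\omega_{\nu\nu'}$ be the induced maps on the ultraproduct. On the embedded elements of $B$, the ultraproduct of the $E_k$ acts by $b\mapsto E_D(wb)+(1-w)b$. So if $b$ is the value of an expression, \eqref{lln} gives, in degrees at least two,
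\[
\|\eta^\omega_{\nu\nu'}(b)-\eta_{\nu\nu'}(b)\|_2\le\|E_D(w\eta_{\nu\nu'}(b))-w\eta_{\nu\nu'}(b)\|_2+O(m^{-1/2}).
\]
In degree one, the left side is $O(\max_\nu\|E_D\beta_\nu-\beta_\nu\|_2)$. By induction on an expression, the $L^2$-distance between its value for $\eta^\omega$ and its value for $\eta$ tends to zero as $m\to\infty$ and $E_D\to\mathrm{id}$.

Now use the formula defining $F$ in the new systems. The resulting vectors are uniformly bounded, and for suitable $D$, $m$ and $k$ they approximate any finite set of moments of $F$. We may thus assume that $B$ is finite-dimensional and that (S1) and (S2) hold. Condition (S3) is not used again.

\medskip\noindent\emph{Step 3: reduction to a graph.} Write $B=\bigoplus_{x\in V}M_{N_x}(\C)$. Choose a minimal projection $1_x$ in each summand, with $1_0=p$, and put $\mu_x=\tau(1_x)$. Inserting matrix units between the factors, we can write $F$ in terms of Wick products of elements of the spaces $1_xK_j1_y$.

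Only finite-dimensional subspaces are involved. In each of them choose an orthogonal basis with squared norms $\mu_x\mu_y$, compatibly with adjoints. For $x\ne y$, the basis elements satisfy \eqref{edgecov}. For $x=y$, take them self-adjoint, and realize each one as $(s_\alpha+s_{\bar\alpha})/\sqrt2$ for a loop $\alpha$.

We obtain a graph whose edges carry degrees. Each $F^{(i)}$ is a combination of elements $W(\gamma)$, with $\gamma$ a closed path at $0$ of total degree $2n_i$. By (S1), an edge has odd degree if and only if exactly one of its ends is $0$. By (S2), $\dim pK_11_x\le\dim qB1_x\le1$, so there is at most one edge of degree one from $0$ to $x$.

\medskip\noindent\emph{Step 4: reduction to a star.} Choose one orientation of each edge, and number the chosen edges by $\nu(\alpha)\in\{1,\dots,\nu_0\}$. For $k>2\nu_0$, consider the star with the following leaves, where $l\in\mathbb Z/k\mathbb Z$:
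\begin{itemize}
\item a leaf $(x,l)$ of mass $\mu_x/k$ for each vertex $x\ne0$;
\item a leaf $(\alpha,l)$ of mass $1$ for each chosen edge $\alpha$.
\end{itemize}
The symbol $(0,l)$ stands for the center. For $x\ne0$, put $1_x=\sum_l1_{(x,l)}$ and $\epsilon_x=1$. Put $\epsilon_0=0$.

Let $\alpha\colon x\to y$ be a chosen edge of degree $j$. Let $\gamma_{\alpha,l}$ be the path of length $j$ from $(x,l)$ to $(y,l+\nu(\alpha))$ all of whose interior leaves equal $(\alpha,l)$. It exists because of the parity of $j$. Define
\[
f_\alpha=k^{(\epsilon_x+\epsilon_y-1)/2}\sum_l e^{2\pi\mathrm il/k}\,\gamma_{\alpha,l},\qquad f_{\bar\alpha}=f_\alpha^* .
\]
Distinct oriented edges of the same degree use disjoint sets of paths, with one exception: a loop at $0$ and its reverse. In that case the two kernels are orthogonal because $\sum_le^{4\pi\mathrm il/k}=0$. Hence \eqref{cstar} gives, for all oriented edges $\alpha\colon x\to y$ and $\alpha'$ of the same degree,
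\[
c(f_\alpha)^*c(f_{\alpha'})=\delta_{\alpha\alpha'}\mu_x1_y .
\]
For $0<i<j$, the initial segments of length $i$ of the paths $\gamma_{\alpha,l}$ are distinct as $l$ varies, and so are the remaining final segments. The summands of $A_i(f_\alpha)$ therefore have orthogonal ranges and orthogonal initial spaces, and
\[
\|A_i(f_\alpha)\|=k^{(\epsilon_x+\epsilon_y-1)/2}\,(\mu_xk^{-\epsilon_x})^{1/2}(\mu_yk^{-\epsilon_y})^{1/2}=(\mu_x\mu_y/k)^{1/2}.
\]

In the ultraproduct of these stars, the classes of the $W(f_\alpha)$ are thus primitive and satisfy \eqref{edgecov}. By Proposition \ref{structure}(b), they have the same joint distribution as the $s_\alpha$, and the class of $W(f_{\alpha_1}\cdots f_{\alpha_r})$ is the corresponding Wick product.

Replace each path $\alpha_1\cdots\alpha_r$ occurring in $F^{(i)}$ by $f_{\alpha_1}\cdots f_{\alpha_r}$. The result is a self-adjoint combination of closed paths of length $2n_i$ at the center of a star, that is, a mirror-symmetric step kernel of order $n_i$. The corresponding integrals are uniformly bounded, and their mixed moments converge along $\omega$ to those of $F$. So $F$ is attainable. \qed

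\section{Proofs of Theorems \ref{poisson} and \ref{threshold}}\label{proofothers}

\begin{proof}[Proof of Theorem \ref{poisson}]
Pass to a convergent subsequence and construct its limit $F$ as in Section \ref{necessity}. The component $x=F^{(i)}$ has a compactly supported law, so it is bounded. It is fixed by $\Pi_{2n}$, so it lies in $p\cT_{2n}p$.

We use the moment identity of Nourdin and Peccati \cite{NP}; see also \cite{B1}. With $t=t_i$, the second, third and fourth moments of $x$ are $t$, $t$ and $t+2t^2$. Hence $\|x^2-x\|_2^2=2t^2$. In the orthogonal expansion $x^2=\sum_{j=0}^{2n}A_j(x)x$, the $j$-th term has length $2j$, and each of the two extreme terms has norm $t$. It follows that
\[
A_n(x)x=x,\qquad A_j(x)x=0\quad\text{for }j\notin\{0,n,2n\}.
\]
By Proposition \ref{structure}(a), $x$ acts on $\cT$ as $\partial(x)+A_n(x)+c(x)$.

On the $k$-th star, let $M_k$ be the span of the operators $A_n(\gamma)$, with $\gamma$ a closed path of length $2n$ at $0$. By \eqref{cstar}, these are multiples of matrix units, and
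\[
M_k\cong\bigoplus_yM_{N_y}(\C),
\]
where $N_y$ is the number of paths of length $n$ from $0$ to $y$. Give $M_k$ the trace $\tau_k=\sum_y\mu_y\Tr$. If $n=1$, then $M_k$ is commutative. If $n$ is even, only $y=0$ occurs, so $M_k$ is a full matrix algebra and $\tau_k=\Tr$.

The map $g\mapsto A_n(g)$ is an isometry onto $L^2(M_k,\tau_k)$, and it sends $A_n(g)g'$ to $A_n(g)A_n(g')$. The closed paths at $0$ whose length is a multiple of $2n$ thus span the full Fock space over $L^2(M_k,\tau_k)$. On this space, $c(g)$, $\partial(g)$ and $A_n(g)$ are the creation operator, the annihilation operator and the gauge operator of left multiplication.

Represent $F^{(i)}$ by self-adjoint kernels $g_k^{(i)}$ with $\|g_k^{(i)}\|_*$ bounded, and put $T_k^{(i)}=A_n(g_k^{(i)})$. The formula for cumulants on the full Fock space \cite[Proposition 13.5]{NS} gives
\[
\kappa_r\big(F^{(i_1)},\dots,F^{(i_r)}\big)=\lim_\omega\tau_k\big(T_k^{(i_1)}\cdots T_k^{(i_r)}\big),\qquad r\ge2 .
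\]
Let $P_k^{(i)}=1_{(1/2,\infty)}(T_k^{(i)})$. Since $A_n(x)x=x$,
\[
\|T_k^{(i)}-P_k^{(i)}\|_2\le2\|(T_k^{(i)})^2-T_k^{(i)}\|_2\longrightarrow0\quad\text{along }\omega .
\]
By the Cauchy--Schwarz inequality, we may replace $T_k^{(i)}$ by $P_k^{(i)}$ in the cumulants. Compress $M_k$ by $\bigvee_iP_k^{(i)}$, which has bounded trace, and let $M$ be the ultraproduct of the compressed algebras. This proves \eqref{cum}, with $M$ of the stated type.

Conversely, let projections $p_i\in M$ of the stated type be given. For $n=1$, use indicator functions of subsets of $\R_+$. For even $n$, take $B=\C p$, and let $K_n$ be spanned by free standard semicircular variables $s_1,\dots,s_N$, all other $K_j$ being zero. Put
\[
F^{(i)}=\sum_{a,b}(p_i)_{ab}\,s_as_b-\Tr(p_i)\in\cW_{2n}.
\]
For odd $n\ge3$, take $B=\C p\oplus M$ and a semicircular variable $S$ free from $B$, scaled so that $\E(SbS)=\tau(b)1$. Let $K_n$ be generated by $s=pS(1-p)$ and $s^*$, all other $K_j$ being zero. Put
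\begin{equation}\label{model}
F^{(i)}=W(sp_i,s^*)=sp_is^*-\tau(p_i)p\in\cW_{2n}.
\end{equation}
In both cases \eqref{cum} follows from \eqref{wickmom} and the usual bijection between non-crossing pairings of $2r$ points and non-crossing partitions of $r$ points. Condition (S1) is clear, and (S2) holds because $K_1=0$. Condition (S3) holds because the free product of $B$ with finitely many semicircular variables is Connes-embeddable. Theorem \ref{main} now shows that the law of $F$ is a limit law.
\end{proof}

\begin{remark}
If the marginals are semicircular, the same moment computation shows that each $F^{(i)}$ is primitive. Hence $F$ is a semicircular family, which recovers Theorem \ref{old}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) Assume only (S1) and (S2). Carry out Step 1 above, and let $w$ be as in Step 2. Consider a junction between two factors of $pW(a_1,\dots,a_r)p$, where the total degree is $2$ or $4$. If the degree to its left is even, (S1) allows us to insert $p$ there. Otherwise one side of the junction consists of a single factor, in $pK_1$ or $K_1p$. By (S2), $a=aw$ for $a\in pK_1$, so we may insert $w$.

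We may therefore compress the system by $w$ and assume that $w=1$. In Step 2 no matrices are then needed. Use the algebra $D$ itself, with covariances $E_D\circ\eta_{\nu\nu'}$ in degrees at least two, and with \eqref{degreeone} for $E_D\beta_\nu$ in degree one. The rest of the proof is unchanged.

(ii) By \cite{MIP}, some tracial von Neumann algebra is not Connes-embeddable. Embeddability is a local property, so there is such an algebra $M$ generated by finitely many projections $p_1=1,p_2,\dots,p_d$. The system used in \eqref{model} satisfies (S1) and (S2). If the law of that vector were a limit law, Theorem \ref{poisson} would provide projections in a Connes-embeddable algebra with the same mixed moments as the $p_i$. They would generate a copy of $M$, which is a contradiction. Larger $d$ are covered by repeating a projection.

(iii) A nonlocal game is given by a rational probability distribution $\pi$ on pairs of questions $(x,y)$ and a predicate $\Delta(x,y,a,b)\in\{0,1\}$. By \cite[Theorem 3.6]{KPS}, its synchronous value is the supremum of
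\[
\sum_{x,y,a,b}\pi(x,y)\Delta(x,y,a,b)\,\tau(p_{xa}p_{yb})
\]
over projections with $\sum_ap_{xa}=1$ in Connes-embeddable algebras with a tracial state. By \cite{MIP}, in the form stated in \cite[Theorem 3.4]{GH}, one can compute from a Turing machine a game whose synchronous value is $1$ if the machine halts, and at most $1/2$ otherwise.

Index the coordinates by the pairs $xa$ and one further symbol $o$. By Theorem \ref{poisson}, the matrices $\Sigma\in\mathcal Q_d$ are exactly the matrices $\Sigma_{ij}=\tau(p_ip_j)$ arising from projections in Connes-embeddable algebras with a finite trace. Impose the equations
\[
\Sigma_{o,o}=1,\qquad \sum_{a,b}\Sigma_{xa,xb}-2\sum_a\Sigma_{xa,o}+\Sigma_{o,o}=0\quad\text{for every }x.
\]
They say that $\tau(p_o)=1$ and $\sum_ap_{xa}=p_o$. The supremum of $\sum\pi(x,y)\Delta(x,y,a,b)\Sigma_{xa,yb}$ over their solutions is therefore the synchronous value. Computing it with error less than $1/4$ would decide the halting problem.
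\end{proof}

\section{Auxiliary results}\label{aux}

The results of this section hold for arbitrary graphs. The first is a version of the Haagerup-type estimates of Buchholz \cite{Bu} and of Ricard and Xu \cite{RX}.

\begin{proposition}\label{projection}
Let $\cN$ be the amplified algebra of a graph, and let $e$ be a projection that is a kernel of length zero. On $e\cN e$, the map $\Pi_n$ has norm at most $2(n+1)$, both for the operator norm and for the $L^1$-norm.
\end{proposition}

\begin{proof}
By duality and Kaplansky's density theorem, it suffices to treat the operator norm and a finite sum $y=\sum_nW(f_n)$, with $f_n$ of length $n$. Let $Q_m$ denote the projection onto length $m$, viewed as an operator on the path space. For $a,b\ge0$, put
\[
Y_{a,b}=\sum_{l=0}^{a\wedge b}A_{a-l}(f_{a+b-2l}),
\]
and put $Y_{a,b}=0$ if an index is negative. Then $Y_{a,b}Q_b=Q_ayQ_b$.

The operator $Y_{a,b}$ acts only on the first $b$ edges of a path and preserves its endpoint. For $m\ge b$, the operator $Y_{a,b}Q_m$ is therefore a direct sum of copies of restrictions of $Y_{a,b}Q_b$, and it has norm at most $\|y\|$. Now
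\[
A_a(f_{a+b})=Y_{a,b}-Y_{a-1,b-1}.
\]
This operator vanishes on lengths $m<b$ and shifts all other lengths by the same amount. So its norm is at most $2\|y\|$. Summing over $a+b=n$ gives the claim.
\end{proof}

The next proposition splits off the part of a kernel that factorizes at a given position. Removing such factors repeatedly is in the spirit of \cite{HMP}. The matrix coefficients allow the number of factors removed to be unbounded, provided that their total mass is bounded.

\begin{proposition}\label{schmidt}
Let $f=efe$ be a kernel of length $n$, with $e$ as above, and let $0<j<n$. There are decompositions $f=u_\eps v_\eps+f_\eps$, $\eps>0$, with $u_\eps$ of length $j$, $v_\eps$ of length $n-j$, and the following properties.
\begin{enumerate}
\item[(a)] $u_\eps=eu_\eps h$ and $v_\eps=hv_\eps e$ for a projection $h$ of length zero with $\tau(h)\le\|f\|_2^2/\eps^2$. Moreover, $\|u_\eps\|_*\le\|f\|_*/\eps$ and $\|v_\eps\|_*\le\|f\|_*$.
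\item[(b)] $\|f_\eps\|_*\le\|f\|_*$ and $\|A_j(f_\eps)\|\le\eps$. For $l>j$ and every kernel $g$, $\|A_l(f_\eps)g\|_2\le\|A_l(f)g\|_2$.
\item[(c)] $\|f-f_\eps\|_2\le\|A_j(f)f^*\|_2/\eps$, and $\|f_\eps-f_\delta\|_2^2=\|f_\eps\|_2^2-\|f_\delta\|_2^2$ for $\delta<\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a vertex $x$, and consider the part of $f$ carried by the paths that are at $x$ after $j$ steps. It is a finite tensor in the product of two spaces: columns of paths of length $j$ ending at $x$, and rows of paths of length $n-j$ starting at $x$. By \eqref{cstar}, the products $c(u)^*c(u')$ and $\partial(v)\partial(v')^*$ on these spaces are multiples of $1_x$, so they define inner products. Take a Schmidt decomposition $\sum_i\sigma_{xi}u_{xi}v_{xi}$ with $\sigma_{xi}>0$.

Let $u$ have $i$-th column $\sum_xu_{xi}$, let $v$ have $i$-th row $\sum_xv_{xi}$, and put $\sigma=\sum_{x,i}\sigma_{xi}1_x\otimes e_{ii}$. Then $u=eu$, $v=ve$, and
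\[
f=u\sigma v,\qquad c(u)^*c(u)=\partial(v)\partial(v)^*=\operatorname{supp}\sigma .
\]
It follows that $\|u\psi(\sigma)v\|_2=\|\psi(\sigma)\|_2$ for every function $\psi$ with $\psi(0)=0$. Likewise, $A_j(f)f^*=u\sigma^2u^*$ has $L^2$-norm $\|\sigma^2\|_2$. Put
\[
h=1_{(\eps,\infty)}(\sigma),\quad h'=1_{(0,\eps]}(\sigma),\quad u_\eps=uh,\quad v_\eps=h\sigma v,\quad f_\eps=uh'\sigma v.
\]
Part (c) and the bound on $\tau(h)$ follow at once. By \eqref{split},
\[
A_l(u\sigma)=A_l(f)\partial(v)^*,\qquad A_l(\sigma v)=c(u)^*A_{j+l}(f).
\]
Since $u_\eps=(u\sigma)(\sigma^{-1}h)$, this gives the rest of (a). Again by \eqref{split},
\[
A_l(f_\eps)=c(u)h'c(u)^*A_l(f)\ \ (l\ge j),\qquad A_l(f_\eps)=A_l(f)\partial(v)^*h'\partial(v)\ \ (l\le j),
\]
and $A_j(f_\eps)=c(u)h'\sigma\partial(v)$. As $c(u)$ and $\partial(v)$ are partial isometries, (b) follows.
\end{proof}

\begin{proposition}\label{structure}
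In the setting of Section \ref{ultra}, the following hold.
\begin{enumerate}
\item[(a)] For $x\in\cT_n$ and $0<j<n$, one has $A_j(x)=0$ if and only if $A_j(x)x^*=0$.
\item[(b)] The $B$-bimodules $K_n$ generated by the primitive elements of $\cT_n$ form a graded semicircular system. If $a_1,\dots,a_r$ are primitive, then $W(a_1,\dots,a_r)$ is represented by the product of their kernels.
\item[(c)] $\cT_n$ lies in the $L^2$-closed span of these Wick products of total degree $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x\in\cT_n$ and $0<j<n$. Apply Proposition \ref{schmidt} to kernels representing $x$, and use \eqref{norms}. This gives
\begin{equation}\label{decomp}
x=c(u_\eps)v_\eps+x_\eps,\qquad u_\eps\in\cT_j,\quad v_\eps\in\cT_{n-j},\quad \|A_j(x_\eps)\|\le\eps .
\end{equation}

(a) If $A_j(x)x^*=0$, then $x=x_\eps$ for every $\eps$, by Proposition \ref{schmidt}(c). Hence $A_j(x)=0$. The converse is trivial.

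(b) The primitive elements of $\cT_n$ form a self-adjoint $\cT_0$-bimodule, and each of them acts on $\cT$ as $a=c(a)+\partial(a)$. Let $a\in\cT_n$ and $a'\in\cT_m$ be primitive. We claim that
\begin{equation}\label{fock}
\partial(a)c(a')=\E(aa').
\end{equation}
For $n=m$, this already holds for kernels. For $n<m$, the right side vanishes, and by \eqref{absorb} the left side equals $c(y)$, where $y=\partial(a)a'\in\cT_{m-n}$. Since $a'$ is primitive and longer than $y$, we have $a'y^*=c(a')y^*\in\cT_{2m-n}$. As $2m-n\ne n$,
\[
\|y\|_2^2=\tau(y^*aa')=\tau(a\,a'y^*)=0 .
\]
The case $n>m$ follows by taking adjoints.

Relation \eqref{fock} and the identity $\partial(a)\cT_0=0$ are the relations of the full Fock space over $B$. Let $e\in\cT_0$ be a projection supporting the primitive elements $a_1,\dots,a_r$. Expanding $(c+\partial)(a_1)\cdots(c+\partial)(a_r)e$ gives \eqref{wickmom}, which extends by normality to coefficients in $B$. The elements $c(a_1)\cdots c(a_r)e$ satisfy the recursion \eqref{wickrec}, so they are the Wick products.

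(c) In \eqref{decomp}, the elements $x_\eps$ lie in a fixed corner and are uniformly bounded. By Proposition \ref{schmidt}(c), they are Cauchy in $L^2$ as $\eps\downarrow0$. Their limit $\tilde x$ is bounded and fixed by $\Pi_n$, so $\tilde x\in\cT_n$. By Proposition \ref{schmidt}(b), $A_j(\tilde x)=0$, and $A_l(\tilde x)=0$ for every $l>j$ such that $A_l(x)=0$.

Apply this operation successively for $j=n-1,n-2,\dots,1$. It writes $x$ as a primitive element plus an element of the $L^2$-closed span of the sets $c(\cT_j)\cT_{n-j}$, $0<j<n$. By induction on $n$, both factors of $c(u)v$ are $L^2$-limits of combinations of Wick products. Approximate first $v$ and then $u$, using the separate continuity of $c(u)v=\Pi_n(uv)$. By (b), $c(u)v$ is a Wick product whenever $u$ and $v$ are, and the degrees add. This completes the induction.
\end{proof}

\end{document}
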